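\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\WW}{\mathbb W}
\newcommand{\LL}{\mathbb L}
\newcommand{\XX}{\mathbb X}
\newcommand{\YY}{\mathbb Y}
\newcommand{\FF}{\mathbb F}
\newcommand{\GG}{\mathbb G}
\newcommand{\CE}{\mathcal E}
\newcommand{\CF}{\mathcal F}
\newcommand{\CH}{\mathcal H}
\newcommand{\CJ}{\mathcal J}
\newcommand{\CK}{\mathcal K}
\newcommand{\CL}{\mathcal L}
\newcommand{\CO}{\mathcal O}
\newcommand{\CU}{\mathcal U}
\newcommand{\sV}{\mathsf V}
\newcommand{\bc}{\mathbf c}
\newcommand{\bk}{\mathbf k}
\newcommand{\bP}{\mathbf P}
\newcommand{\e}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\qv}[1]{\langle #1\rangle}

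\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[Partially observed control with L\'evy white noise]
{Maximum principles for partially observed forward SPDEs and
backward SDEs with finite-mean L\'evy white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a maximum principle for partially observed control of a forward
stochastic partial differential equation and a backward stochastic
differential equation with jumps. The state need not have second moments,
and a jump need not belong to the state space. The coefficients may be
random. They are G\^ateaux differentiable and Lipschitz in norms adapted to
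the semigroup, the sensor is bounded, and the optimal accumulated cost
satisfies a moment condition that holds for bounded costs. The control
domain is convex, or arbitrary if the noise coefficients are uncontrolled.
No Hilbert--Schmidt property of the semigroup and no Malliavin
differentiability is needed. The result applies to the heat equation in a
bounded smooth domain of $\RR^n$ with controlled multiplicative L\'evy white
noise whose small jumps have a moment of some order $p<1+2/n$. There we take
convex control domains, bounded running and terminal costs and, for
$n\ge3$, sensors that read finitely many smooth averages. The principle
holds for all such problems if and only if the noise has finite mean. For
$\alpha$-stable noise with $\alpha<\min(2,1+2/n)$, this means $\alpha>1$.
\end{abstract}
\maketitle

\section{Motivation}

This paper derives necessary optimality conditions for a partially observed
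system whose jumps are too rough, or too large, for a mean-square theory.
The system consists of a forward stochastic partial differential equation
(SPDE) and a backward stochastic differential equation (BSDE). Our starting
point is the maximum principle of Qian, Yin, Cao and Zhang
\cite[Theorem~3.10]{QYCZ}, in which each jump is an element of a Hilbert
state space and has moments of every order.

A variant of their harvesting example shows what these restrictions leave
out. Let $x(t,\xi)$ be a population density in a bounded smooth domain
$\CO\subset\RR^n$, and let $u(t,\xi)$ be the harvesting effort. Suppose that
shocks occur at individual sites, independently in disjoint regions of space
and time. This leads to the equation
\begin{equation}\label{heat}
\partial_t x=\Delta x+a(x,u)+\sigma(x,u)\dot\Lambda,\qquad x(0)=x_0,
\end{equation}
with Neumann boundary conditions, where $\dot\Lambda$ is a L\'evy space-time
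white noise with L\'evy measure $\nu$. The manager sees only noisy sensor
readings, and minimizes a cost that includes a recursive utility given by a
BSDE.

Three difficulties appear. First, a jump of $x$ is a multiple of a Dirac
mass, so it lies in no space $L^p(\CO)$. Second, the $p$-th power of the
$L^p$ norm of the heat kernel is of order $t^{-n(p-1)/2}$, which is
integrable only for $p<1+2/n$. Already in the plane, even bounded additive
jumps produce a state without second moments; see \cite{CK19}. Third, for
$\alpha$-stable noise the small jumps require $p>\alpha$ and the large jumps
require $p<\alpha$, so no single exponent controls both.

We treat these difficulties in one abstract theorem. For \eqref{heat}, within
the class of problems described in Section~\ref{sec:levy}, we then find the
exact condition on the large jumps under which the maximum principle is true.

\section{Prelude and notation}

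Fix $T>0$ and $p\in(1,2]$. The exponent conjugate to $r$ is $r'$. The Banach
spaces in which our processes take values are real and separable, $\CL_2$
stands for Hilbert--Schmidt operators, and constants $C$ may vary from line
to line.

A Banach space $\CE$ has \emph{martingale type $p$} if
$\EE|\sum_i d_i|^p\le C\sum_i\EE|d_i|^p$ for all $\CE$-valued martingale
differences. Hilbert spaces and $L^p$ spaces are examples. Such a space is
reflexive, and $L^r(\mu;\CE)$ has martingale type $p$ for $p\le r<\infty$;
see \cite{HNVW}. If $\wt N$ is a compensated Poisson random measure with
intensity $\pi\otimes dt$ and $\theta$ is predictable, then \cite{BH09}
\begin{equation}\label{typep}
\EE\Big|\int_0^T\!\!\int\theta\,d\wt N\Big|_\CE^p
\le C\,\EE\int_0^T\!\!\int|\theta|_\CE^p\,d\pi\,dt .
\end{equation}

\emph{Rough vectors.} Let $S$ be a $C_0$-semigroup on a reflexive space
$\CE$, and let $\beta>0$. We use the following form of the standard
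extrapolation spaces. The space $\CE_{-\beta}$ consists of the paths
$e:(0,\infty)\to\CE$ such that $e(t+s)=S(s)e(t)$ and
\[
|e|_{\CE_{-\beta}}^2:=\int_0^Tt^{2\beta-1}|e(t)|_\CE^2\,dt<\infty .
\]
We write $S(t)e:=e(t)$. Since $|e(t)|\le C|e(s)|$ for $0<s\le t\le 2T$,
\begin{equation}\label{smooth}
|S(t)e|_\CE\le Ct^{-\beta}|e|_{\CE_{-\beta}},\qquad 0<t\le T .
\end{equation}
Hence $\CE_{-\beta}$ is a closed subspace of $L^2(t^{2\beta-1}dt;\CE)$. It is
reflexive, and it is a Hilbert space if $\CE$ is. The map
$e\mapsto S(\cdot)e$ embeds $\CE$ in $\CE_{-\beta}$. The image is dense,
because $e(\cdot+\delta)\to e$ as $\delta\downarrow0$ by dominated
convergence. Thus $(\CE_{-\beta})^*\subset\CE^*$.

\emph{The noise and two auxiliary measures.} Under $\PP$, let $W$ be a
cylindrical Wiener process, $Y$ a Brownian motion in $\RR^d$, and $N$ a
Poisson random measure on $\Xi\times[0,T]$ with intensity $\pi\otimes dt$.
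Here $\Xi$ is a standard Borel space and $\pi$ is $\sigma$-finite. The three
are independent, and $(\CF_t)$ is their augmented natural filtration. We
regard $\WW=(W,Y)$ as a cylindrical Wiener process on a Hilbert space $K$.

Fix a measurable function $m:\Xi\to[1,\infty)$ such that
\begin{equation}\label{m}
\int_{\Xi_1}m\,d\pi<\infty,\qquad \Xi_1:=\{m>1\}.
\end{equation}
It measures the size of the large jumps, and $m\equiv1$ is allowed. Let
$w_t$ be the product of $m(\varsigma)$ over the atoms $(\varsigma,s)$ of $N$
with $s\le t$. Define probability measures $\PP_\pm$ and intensities
$\pi_\pm$ by
\[
d\PP_-\propto w_T^{1-p}\,d\PP,\qquad d\PP_+\propto w_T\,d\PP,\qquad
\pi_-=m^{1-p}\pi,\qquad \pi_+=m\pi .
\]
By the exponential formula for Poisson measures, $N$ is a Poisson random
measure with intensity $\pi_\pm\otimes dt$ under $\PP_\pm$. It remains
independent of $\WW$, whose law is unchanged. We write $\wt N$ and
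$\wt N_\pm$ for the compensated measures, $\|\cdot\|_-$ for the norm of
$L^p(\PP_-)$, and $\|\cdot\|_+$ for the norm of $L^{p'}(\PP_+)$. From
$w_T\ge1$, H\"older's inequality and \eqref{m},
\begin{equation}\label{holder}
\PP_-\le C\PP,\quad \PP\le C\PP_+,\quad
\EE|\zeta\eta|\le C\|\zeta\|_-\|\eta\|_+,\quad
\int_{\Xi_1}|\theta|\,d\pi\le C|\theta|_{L^p(\pi_-)} .
\end{equation}
The three intensities agree off $\Xi_1$, and integrals over $\Xi_1$ are
defined pathwise. Therefore
\begin{equation}\label{comp}
\iint\theta\,d\wt N=\iint\theta\,d\wt N_\pm
+\int\!\!\int_{\Xi_1}\theta\,d(\pi_\pm-\pi)\,dt .
\end{equation}

For reflexive $\CE$, the dual of $L^p(\pi_-;\CE)$ under the pairing
$\int\qv{\cdot,\cdot}\,d\pi$ is $L^{p'}(\pi_+;\CE^*)$. Put
$\GG=L^2(\pi_-;\RR^{d_1})+L^p(\pi_-;\RR^{d_1})$. On $\Xi_1$ the measures are
finite and $\GG$ reduces to $L^p(\pi_-)$. So, under the same pairing and up
to equivalent norms,
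\begin{equation}\label{Gdual}
\GG^*=L^2(\pi_+;\RR^{d_1})\cap L^{p'}(\pi_+;\RR^{d_1}).
\end{equation}

\emph{Processes.} Let $\vartheta\in[0,1)$, $\mu(dt)=(T-t)^{-\vartheta}dt$ and
$r\in\{p,2\}$. The spaces $\LL_r(\CE)$ and $\LL_r^*(\CE)$ consist of the
predictable $\CE$-valued processes $k$ for which, respectively,
\[
\Big\|\Big(\int_0^T|k_t|^r\mu(dt)\Big)^{1/r}\Big\|_-<\infty,\qquad
\Big\|\Big(\int_0^T|k_t|^{r'}(T-t)^{\vartheta/(r-1)}dt\Big)^{1/r'}\Big\|_+
<\infty .
\]
Processes that agree $\PP\otimes dt$-a.e.\ are identified. Since $\mu$ is
finite, $\LL_2\subset\LL_p$, and
\begin{equation}\label{L1}
\int_0^T|k_t|\,dt\in L^{p'}(\PP_+)\subset L^2(\PP)
\qquad\text{for }k\in\LL_r^* .
\end{equation}

\subsection{Formulation}

Let $\CU$ be a nonempty subset of a Banach space $U$, and let $(\CF_t^Y)$ be
the augmented filtration of $Y$. A control $u$ is \emph{admissible} if it is
$\CU$-valued, $(\CF^Y_t)$-predictable, and $\sup_t\EE|u_t|^2<\infty$. The
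state is $X=(x,\Psi)$, where $\Psi=(y,Z,\gamma)$, and it solves
\begin{equation}\label{sys}
\left\{
\begin{aligned}
dx_t&=[Ax_t+b(t,x_t,u_t)]\,dt+G(t,x_t,u_t)\,d\WW_t
 +\int_\Xi\Theta(t,x_t,u_t)(\varsigma)\,\wt N(d\varsigma,dt),\\
-dy_t&=g(t,x_t,\Psi_t,u_t)\,dt-Z_t\,d\WW_t
 -\int_\Xi\gamma_t(\varsigma)\,\wt N(d\varsigma,dt),
\end{aligned}\right.
\end{equation}
with $x_0\in E$ given and $y_T=f(x_T)$. Given a sensor $h$, put
\[
d\rho^u_t=\rho^u_t\,h(t,x^u_t,u_t)\cdot dY_t,\quad\rho_0^u=1,\qquad
d\QQ^u=\rho_T^u\,d\PP .
\]
By Girsanov's theorem, $dY_t=h(t,x_t^u,u_t)\,dt+dB^u_t$ with $B^u$ a
$\QQ^u$-Brownian motion. Writing $G=(G_1,G_2)$ and $b=F-G_2h$ gives the model
of \cite{QYCZ}, with drift $F$ and correlated observation noise. The cost to
be minimized is
\[
J(u)=\EE[\rho_T^u\Upsilon^u]+\psi(y_0^u),\qquad
\Upsilon^u:=\int_0^TL(t,X_t^u,u_t)\,dt+\phi(x_T^u).
\]

\begin{ass}\label{ass}\leavevmode
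\begin{itemize}
\item[(A1)] The space $E$ has martingale type $p$, and $H$ is a Hilbert space
densely and continuously embedded in $E$. The $C_0$-semigroup $S$ on $E$
restricts to a $C_0$-semigroup on $H$, with generator $(A,D(A))$. We fix
$\beta\in(0,1/p)$ and $\beta_1\in(0,1/2)$, and set
\[
\bar E=E_{-\beta},\qquad\bar H=H_{-\beta_1},\qquad
\vartheta=\max(p\beta,2\beta_1)<1 .
\]
We also fix a bounded operator $\sV$ on $E$ such that
$|\sV S(t)e|_E\le Ct^{-\beta_1}|e|_{\bar E}$ for $0<t\le T$.

\item[(A2)] The maps $b,G,\Theta,h$ take values in $\bar E$,
$\CL_2(K,\bar H)$, $L^p(\pi_-;\bar E)$ and $\RR^d$, respectively, and $h$ is
bounded. Their increments $\delta$ between two points of $E\times U$ satisfy
\[
|\delta b|+|\delta\Theta|\le C(|\delta x|_E+|\delta u|),\qquad
|\delta G|+|\delta h|\le C(|\sV\delta x|_E+|\delta u|).
\]

\item[(A3)] The maps $g$ and $L$ are Lipschitz from
$E\times\RR^{d_1}\times\CL_2(K,\RR^{d_1})\times\GG\times U$ to $\RR^{d_1}$
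and $\RR$. The maps $f:E\to\RR^{d_1}$ and $\phi:E\to\RR$ are Lipschitz, and
$\psi\in C^1(\RR^{d_1})$.

\item[(A4)] All these maps except $\psi$ may be random. They are predictable
in $(t,\omega)$, or $\CF_T$-measurable in the case of $f$ and $\phi$. Their
Lipschitz constants and their values at the origin are bounded uniformly in
$(t,\omega)$. For each $(t,\omega)$ they are jointly G\^ateaux differentiable
in the remaining variables.
\end{itemize}
\end{ass}

If $\beta\le\beta_1$, then $\sV=I$ is allowed by \eqref{smooth}. A smoothing
operator $\sV$ is needed only when a single jump can make $t\mapsto|x_t|_E$
fail to be square integrable.

We now specify the notion of solution. Put
\begin{align*}
\XX&=\{x\in\LL_p(E):\sV x\in\LL_2(E)\},\\
\FF&=\LL_p(\bar E)\times\LL_2(\CL_2(K,\bar H))\times\LL_p(L^p(\pi_-;\bar E)),\\
\FF^*&=\LL^*_p(\bar E^*)\times\LL^*_2(\CL_2(K,\bar H^*))
 \times\LL^*_p(L^{p'}(\pi_+;\bar E^*)),
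\end{align*}
with the sums of the natural norms. For
$\bk=(\mathfrak a,\Gamma,\theta)\in\FF$, let
\[
(\CK\bk)_t=\int_0^tS(t-s)\mathfrak a_s\,ds+\int_0^tS(t-s)\Gamma_s\,d\WW_s
+\int_0^t\!\!\int_\Xi S(t-s)\theta_s\,d\wt N .
\]
Lemma~\ref{lem:conv} shows that this defines an element of $\XX$ together
with a value at $t=T$. With $\bc=(b,G,\Theta)$, the forward equation means
$x=S(\cdot)x_0+\CK\bc(x,u)$ in $\XX$, and the same formula defines $x_T$. We
write $\|x\|_{\XX,T}=\|x\|_\XX+\|x_T\|_-$.

The backward equation is solved in the Banach space $\YY$ of triples
$(y,Z,\gamma)$ such that $y$ is adapted and c\`adl\`ag,
$M=\int Z\,d\WW+\iint\gamma\,d\wt N_-$ is a $\PP_-$-martingale, and
\[
\|\Psi\|_\YY:=\big\|\sup\nolimits_t|y_t|\big\|_-+\|M_T\|_-<\infty .
\]

Let $\wh u$ be an optimal control. A hat denotes evaluation along $\wh u$ and
its state $\wh X$.

\begin{ass}\label{ass:cost}
$\wh\Upsilon\in L^\kappa(\PP_+)$ for some $\kappa>p'$.
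\end{ass}

This holds if $L$ and $\phi$ are bounded, whether or not $f$, $g$ and $\psi$
are. It also holds for Lipschitz costs in the setting of
Corollary~\ref{cor:hilbert}. It cannot be omitted; see
Section~\ref{sec:cost}.

The reference-measure formulation is due to Bensoussan \cite{Ben83} and Tang
\cite{Tan98}. Partially observed forward-backward systems in finite
dimensions are treated in \cite{WWX13,ZS23}. For SPDEs, maximum principles
with nonconvex domains and Gaussian noise appear in
\cite{FHT13,LZ14,SW21,LT23}, and equations with jumps in \cite{OPZ05,LW26}.
Fuhrman, Hu and Tessitore \cite{FHT18} reached Gaussian space-time white
noise by assuming a Hilbert--Schmidt bound on the semigroup. The paper
\cite{QYCZ} added partial observation, a BSDE and Hilbert-valued jumps. As
far as we know, all these results rest on square-integrable states. The
uncontrolled equation \eqref{heat} is studied in
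\cite{SLB98,PZ07,Bal14,Cho17}, but we know of no maximum principle for it in
the infinite-variance regime.

The new results are the following.
\begin{itemize}
\item[(1)] Under Assumptions~\ref{ass} and \ref{ass:cost},
Theorem~\ref{thm:main} gives a maximum principle without second moments, for
jumps that lie outside the state space. The domain $\CU$ is convex, or
arbitrary if $G$ and $\Theta$ are uncontrolled.

\item[(2)] The adjoint backward SPDE has a unique solution in $\FF^*$. This
solution is regular enough to be paired directly with the rough
coefficients, so no series has to be truncated.

\item[(3)] In the setting of \cite{QYCZ}, with three conditions used in the
proofs there made explicit, we remove its hypotheses (H4), (H5) and the
Hilbert--Schmidt Assumption~3.5 (Corollary~\ref{cor:hilbert}). Random
coefficients require none of the Malliavin differentiability assumed in
\cite[Theorem~5.3]{QYCZ}.

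\item[(4)] For \eqref{heat} in any dimension, under the small-jump condition
\eqref{small} and for the class of problems specified after it, the
principle holds for every problem if and only if
$\int_{|z|>1}|z|\,\nu(dz)<\infty$ (Theorem~\ref{thm:levy}).
\end{itemize}
We do not treat unbounded sensors, the endpoint $p=1+2/n$, or nonconvex
domains together with controlled noise coefficients.

The main idea is to solve the state equations under $\PP_-$, where large
jumps are rarer, and to estimate the adjoint processes under $\PP_+$, where
they are more frequent. The pairing \eqref{holder} between the two costs only
the first moment \eqref{m}. Several other ingredients are borrowed. Gaining
integrability by an equivalent change of measure is classical \cite{DM82}.
The time weight and the construction of the adjoint by duality follow
\cite{FHT18} and the transposition method of \cite{LZ14}. Extra regularity of
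the adjoint was used for boundary noise in \cite{Gua11}. The oscillating
spike variations are those of Li and Yong \cite{LY95}, and the $L^p$ setting
for the BSDE comes from Kruse and Popier \cite{KP17}.

Section~\ref{sec:direct} proves the maximum principle, taking three linear
results for granted. These are proved in Section~\ref{sec:sing}.
Section~\ref{sec:levy} contains the application to \eqref{heat} and the
counterexamples.

\section{Direct approach}\label{sec:direct}

Assumptions~\ref{ass} and \ref{ass:cost} are in force in this section and the
next. We begin with well-posedness and stability, for which only the first
is used.

\begin{lem}\label{lem:fwd}
For each admissible $u$, the forward equation has a unique solution
$x^u\in\XX$, and $\|x_T^u\|_-<\infty$. If $x'\in\XX$ and $\bk\in\FF$ satisfy
$x'=S(\cdot)x_0+\CK(\bc(x',u)+\bk)$, then
\[
\|x'-x^u\|_{\XX,T}\le C\|\CK\bk\|_{\XX,T},
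\]
with $C$ independent of $u$.
\end{lem}

\begin{proof}
By \eqref{holder}, $u\in\LL_2(U)$. By (A2), $x\mapsto\bc(x,u)$ is Lipschitz
from $\XX$ to $\FF$. The same Lipschitz bound holds when all processes are
weighted by $e^{-\lambda t}$. By Lemma~\ref{lem:conv},
$x\mapsto\CK\bc(x,u)$ is then a contraction with constant $1/2$ in the
weighted norm, for a large $\lambda$ independent of $u$. This gives
existence, uniqueness and the estimate in $\XX$. The terminal estimate of
Lemma~\ref{lem:conv} gives the assertions at time $T$.
\end{proof}

For $\Psi\in\YY$ we have
\begin{equation}\label{KP}
\EE_-\int_0^T\big(|Z_t|^p+|\gamma_t|_\GG^p\big)\,dt\le C\|M_T\|_-^p .
\end{equation}
For $p=2$ this is the It\^o isometry. For $p<2$, \cite[Lemma~2]{KP17} bounds
the term in $\gamma$ by $C\,\EE_-(\iint|\gamma|^2dN)^{p/2}$, and \eqref{KP}
follows from the Burkholder--Davis--Gundy (BDG) inequality.

\begin{lem}\label{lem:bwd}
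Let $\mathfrak g(t,\Psi)$ be predictable and uniformly Lipschitz in $\Psi$.
Suppose that $\zeta$ and $\int_0^T|\mathfrak g(t,0)|\,dt$ belong to
$L^p(\PP_-)$. Then the BSDE with generator $\mathfrak g$ and terminal value
$\zeta$ has a unique solution $\Psi\in\YY$. If $\Psi'\in\YY$ solves the BSDE
with generator $\mathfrak g+\delta_t$ and terminal value $\zeta'$, then
\[
\|\Psi'-\Psi\|_\YY\le C\Big\||\zeta'-\zeta|
+\sup_t\Big|\int_t^T\delta_s\,ds\Big|\Big\|_- ,
\]
where $C$ depends on $\mathfrak g$ only through its Lipschitz constant.
\end{lem}

\begin{proof}
By \eqref{comp}, replacing $\wt N$ by $\wt N_-$ adds
$\int_{\Xi_1}\gamma\,d(\pi-\pi_-)$ to the generator. This term is Lipschitz
on $\GG$ by \eqref{holder}, so we may work under $\PP_-$.

On an interval $[t_0,t_1]$, prescribe $y_{t_1}$ and a driver $k$. Martingale
representation gives the solution
\[
y_t=\EE_-\Big[y_{t_1}+\int_t^{t_1}k_s\,ds\,\Big|\,\CF_t\Big],\qquad
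M_{t_1}-M_{t_0}=y_{t_1}-y_{t_0}+\int_{t_0}^{t_1}k_s\,ds .
\]
By Doob's inequality, its $\YY$-norm on the interval is at most
$C\||y_{t_1}|+\sup_t|\int_t^{t_1}k_s\,ds|\|_-$. On the other hand, \eqref{KP}
and H\"older's inequality give
\[
\Big\|\int_{t_0}^{t_1}|\Psi_t|\,dt\Big\|_-
\le C(t_1-t_0)^{1/p'}\|\Psi\|_{\YY[t_0,t_1]} .
\]
Hence the Picard map is a contraction on intervals of a fixed small length.
On the same intervals, the Lipschitz term in the estimate of $\Psi'-\Psi$ is
absorbed by the left side. Finitely many such intervals cover $[0,T]$.
\end{proof}

Thus \eqref{sys} is well posed and $\|\Upsilon^u\|_-<\infty$. Since $h$ is
bounded and $Y$ is a $\PP_+$-Brownian motion,
\begin{equation}\label{rho}
\sup_u\EE_+\sup_t\big(\rho_t^u+1/\rho^u_t\big)^s<\infty
\qquad\text{for every }s\ge1 .
\end{equation}
By \eqref{holder}, $J(u)$ is finite for every admissible $u$.

Assumption~\ref{ass:cost} and \eqref{rho} give $\wh\Upsilon\in L^2(\wh\QQ)$.
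Let $q$ be its martingale integrand with respect to $\wh B$. That is, $q$ is
the unique predictable element of $L^2(\wh\QQ\otimes dt;\RR^d)$ such that
\begin{equation}\label{q}
\EE\Big[\wh\rho_T\wh\Upsilon\int_0^Tk_t\cdot d\wh B_t\Big]
=\EE\int_0^T\wh\rho_t\,q_t\cdot k_t\,dt
\end{equation}
for all predictable $k\in L^2(\wh\QQ\otimes dt;\RR^d)$.

\begin{lem}\label{lem:q}
We have $|q|_{L^2(0,T)}\in L^{\kappa_1}(\PP_+)$ for some $\kappa_1>p'$.
Moreover, with $h^u_t=h(t,x_t^u,u_t)$,
\begin{equation}\label{exact}
J(u)-J(\wh u)=\psi(y_0^u)-\psi(\wh y_0)
+\EE\Big[\rho_T^u\Big(\Upsilon^u-\wh\Upsilon
+\int_0^Tq_t\cdot(h_t^u-\wh h_t)\,dt\Big)\Big].
\end{equation}
\end{lem}

\begin{proof}
Choose $p_1\in(1,p)$ with $p_1'<\kappa$, and let
$d\PP_1\propto w_T^{1-p_1}d\PP$. By \eqref{rho},
$\wh\rho_T\wh\Upsilon\in L^{p_1'}(\PP_+)$. For bounded $k$, H\"older's
inequality and the BDG inequality under $\PP_1$ bound the left side of
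\eqref{q} by $C\||k|_{L^2(0,T)}\|_{L^{p_1}(\PP_1)}$. Apply
Lemma~\ref{lem:dual} with $(p_1,0)$ in place of $(p,\vartheta)$; the measure
$\PP_+$ does not depend on $p$. We obtain
$|\wh\rho q|_{L^2(0,T)}\in L^{p_1'}(\PP_+)$. By \eqref{rho}, the first claim
holds for every $\kappa_1\in(p',p_1')$.

The ratio $\rho^u/\wh\rho$ is a square-integrable $\wh\QQ$-martingale, equal
to $1+\int k\cdot d\wh B$ with $k=(\rho^u/\wh\rho)(h^u-\wh h)$. For this $k$,
\eqref{q} reads
\[
\EE[(\rho_T^u-\wh\rho_T)\wh\Upsilon]
=\EE\int_0^T\rho^u_t\,q_t\cdot(h^u_t-\wh h_t)\,dt .
\]
Since $\rho^u$ is a $\PP$-martingale, $\rho_t^u$ may be replaced by
$\rho_T^u$ on the right. This proves \eqref{exact}.
\end{proof}

\subsection{First variations}

Fix an admissible $u$, and let $c$ stand for any of $b,G,\Theta,h,g,L$. We
treat two cases together.

\emph{Case (i): $\CU$ is convex.} Put
\[
u^\e=\wh u+\e(u-\wh u),\qquad c^\circ=\nabla_u\wh c\,(u-\wh u),\qquad
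\chi^\e=0 .
\]

\emph{Case (ii): $G$ and $\Theta$ do not depend on the control.} Put
$c^\circ_t=c(t,\wh X_t,u_t)-\wh c_t$, so that $G^\circ=0$ and
$\Theta^\circ=0$. For $j\in\mathbb N$ let
\[
I_\e=\{t\in[0,T]:jt-\lfloor jt\rfloor<\e\},\qquad
\chi^\e=\mathbf 1_{I_\e}-\e .
\]
Let $u^\e=u$ on $I_\e$ and $u^\e=\wh u$ elsewhere. Note that
$|I_\e|\le(T+1)\e$. For fixed $\e$ and any Bochner integrable $k$, we have
$\sup_t|\int_t^T\chi^\e k\,ds|\to0$ as $j\to\infty$. This is clear for step
functions and follows in general by density. The proof of
Lemma~\ref{lem:conv} expresses the drift part of $\CK$, and its terminal
value, as Bochner integrals. By dominated convergence we can therefore choose
$j=j(\e)$ such that
\begin{equation}\label{osc}
\|\CK(\chi^\e\bc^\circ)\|_{\XX,T}
+\Big\|\sup_t\Big|\int_t^T\chi^\e g^\circ ds\Big|\Big\|_-
+\Big\|\int_0^T\chi^\e(L^\circ+q\cdot h^\circ)\,dt\Big\|_-\le\e^2 .
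\end{equation}
In case (i), \eqref{osc} is trivial.

In both cases $u^\e$ is admissible for $0<\e<1$. Define
$X^1=(x^1,\Psi^1)\in\XX\times\YY$ as follows, writing
$c^1=\nabla_X\wh c\,X^1+c^\circ$. The process $x^1$ solves
\begin{equation}\label{x1}
x^1=\CK(\nabla_x\wh\bc\,x^1+\bc^\circ).
\end{equation}
The triple $\Psi^1$ solves the BSDE with generator $g^1$ and terminal value
$\nabla f(\wh x_T)x_T^1$. The derivatives inherit the bounds in (A2) and
(A3), so these equations are well posed by the proof of Lemma~\ref{lem:fwd}
and by Lemma~\ref{lem:bwd}.

\begin{prop}\label{prop:var}
In both cases, $J(u^\e)=J(\wh u)+\e I(u)+o(\e)$, where
\[
I(u)=\nabla\psi(\wh y_0)\cdot y_0^1
+\EE\Big[\wh\rho_T\nabla\phi(\wh x_T)x_T^1
+\int_0^T\wh\rho_t\,(L^1_t+q_t\cdot h_t^1)\,dt\Big].
\]
\end{prop}

\begin{proof}
\textbf{Step 1: The coefficients.} Define $r_c^\e$ by
\begin{equation}\label{rem}
c(\wh X+\e X^1,u^\e)=\wh c+\e c^1+\chi^\e c^\circ+\e r_c^\e .
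\end{equation}
In case (i), $r_c^\e\to0$ pointwise by G\^ateaux differentiability. In case
(ii),
\[
r_c^\e=\e^{-1}\big[c(\wh X+\e X^1,u^\e)-c(\wh X,u^\e)\big]
-\nabla_X\wh c\,X^1 .
\]
Since $|I_\e|\to0$, this tends to zero in Lebesgue measure for almost every
$\omega$. In both cases $|r_c^\e|$ is bounded by
\begin{align*}
&C(|x^1|+|u-\wh u|)&&\text{for }c=b,\Theta,\\
&C(|\sV x^1|+|u-\wh u|)&&\text{for }c=G,h,\\
&C(|X^1|+|u-\wh u|)&&\text{for }c=g,L .
\end{align*}
Apply dominated convergence in $t$ and then in $\omega$, using \eqref{KP} for
the last line. We get
\begin{equation}\label{remto0}
\|r_\bc^\e\|_\FF+\|r_h^\e\|_{\LL_2}
+\Big\|\int_0^T(|r_g^\e|+|r_L^\e|)\,dt\Big\|_-\longrightarrow0 .
\end{equation}

\textbf{Step 2: The state.} Let $X^\e$ be the state of $u^\e$, and put
$(x',\Psi')=\wh X+\e X^1$. By \eqref{rem},
\[
x'=S(\cdot)x_0+\CK\big(\bc(x',u^\e)-\chi^\e\bc^\circ-\e r_\bc^\e\big).
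\]
Lemma~\ref{lem:fwd}, \eqref{osc} and \eqref{remto0} give
$\|x^\e-x'\|_{\XX,T}=o(\e)$. Next, $\Psi'$ solves the BSDE with generator
$g(x^\e,\cdot,u^\e)+\delta$, where
\[
\delta=g(x',\Psi',u^\e)-g(x^\e,\Psi',u^\e)-\chi^\e g^\circ-\e r_g^\e .
\]
Its terminal value is $f(\wh x_T)+\e\nabla f(\wh x_T)x^1_T$. This differs
from $f(x_T^\e)$ by $o(\e)$ in $L^p(\PP_-)$, by the Lipschitz property of $f$
and dominated convergence. Lemma~\ref{lem:bwd} gives
$\|\Psi^\e-\Psi'\|_\YY=o(\e)$. In particular,
$y^\e_0=\wh y_0+\e y_0^1+o(\e)$.

\textbf{Step 3: The cost.} By the first two steps and \eqref{KP},
\begin{align*}
\Upsilon^{u^\e}-\wh\Upsilon
&=\e\Big(\int_0^TL^1dt+\nabla\phi(\wh x_T)x_T^1\Big)
 +\int_0^T\chi^\e L^\circ dt+o(\e)&&\text{in }L^p(\PP_-),\\
h^{u^\e}-\wh h&=\e h^1+\chi^\e h^\circ+o(\e)&&\text{in }\LL_2 .
\end{align*}
The second line shows that $h^{u^\e}\to\wh h$ in $L^2(0,T)$ in probability.
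Hence $\rho_T^{u^\e}\to\wh\rho_T$ in probability and, by \eqref{rho}, in
every $L^s(\PP_+)$ with $s<\infty$. By Lemma~\ref{lem:q},
\[
\big\|(\rho_T^{u^\e}-\wh\rho_T)(1+|q|_{L^2(0,T)})\big\|_+\longrightarrow0 .
\]
Insert the two expansions in \eqref{exact} and use \eqref{holder}. The terms
containing $\chi^\e$ contribute $O(\e^2)$ by \eqref{osc}. The remaining terms
give $\e I(u)+o(\e)$, once $\wh\rho_T$ is replaced by $\wh\rho_t$ under the
time integral.
\end{proof}

\subsection{Adjoint equations}

For $\bP=(P,Q,R)\in\FF^*$ and $\bk=(\mathfrak a,\Gamma,\theta)\in\FF$, set
\[
\qv{\bP_t,\bk_t}=\qv{P_t,\mathfrak a_t}+\sum_i\qv{Q_te_i,\Gamma_te_i}
+\int_\Xi\qv{R_t,\theta_t}\,d\pi ,
\]
where $(e_i)$ is any orthonormal basis of $K$. The series and the integral
converge absolutely. Given $\bP$ and an $\RR^{d_1}$-valued c\`adl\`ag process
$\ell$, the Hamiltonian is
\[
\CH(t,X,u)=\qv{\bP_t,\bc(t,x,u)}+\ell_{t-}\cdot g(t,X,u)
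+\wh\rho_t\big[L(t,X,u)+q_t\cdot h(t,x,u)\big].
\]
The adjoint equations are
\begin{align}
d\ell_t&=\nabla_y\wh\CH\,dt+\nabla_Z\wh\CH\,d\WW_t
 +\int_\Xi\nabla_\gamma\wh\CH(\varsigma)\,\wt N(d\varsigma,dt),
 &\ell_0&=\nabla\psi(\wh y_0),\label{ell}\\
-dP_t&=[A^*P_t+\nabla_x\wh\CH]\,dt-Q_t\,d\WW_t
 -\int_\Xi R_t(\varsigma)\,\wt N(d\varsigma,dt),
 &P_T&=\eta,\label{P}
\end{align}
where $\eta=\wh\rho_T\nabla\phi(\wh x_T)+\nabla f(\wh x_T)^*\ell_T$ and
$\nabla_\gamma\wh\CH$ is read through \eqref{Gdual}. Equation \eqref{ell} does
not involve $\bP$.

\begin{lem}\label{lem:ell}
Equation \eqref{ell} has a unique solution with
$\|\sup_t|\ell_t|\|_+<\infty$, and
\begin{multline}\label{dual-y}
\nabla\psi(\wh y_0)\cdot y_0^1+\EE\int_0^T\wh\rho\,\nabla_\Psi\wh L\,\Psi^1dt\\
=\EE\Big[\ell_T\cdot\nabla f(\wh x_T)x^1_T
+\int_0^T\ell\cdot(\nabla_x\wh g\,x^1+g^\circ)\,dt\Big].
\end{multline}
\end{lem}

\begin{proof}
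The coefficients of \eqref{ell} are affine in $\ell$, with bounded linear
part and with constant part bounded by $C\wh\rho$. For the jump coefficient
these bounds hold in $L^2(\pi_+)\cap L^{p'}(\pi_+)$. By \eqref{comp}, passing
to $\wt N_+$ adds a drift of the same form, since $\pi_+(\Xi_1)<\infty$.
Kunita's inequality \cite[Theorem~4.4.23]{App09} states that
\[
\EE_+\sup_t\Big|\int_0^t\!\!\int\theta\,d\wt N_+\Big|^{p'}
\le C\,\EE_+\Big[\Big(\iint|\theta|^2d\pi_+dt\Big)^{p'/2}
+\iint|\theta|^{p'}d\pi_+dt\Big].
\]
With the BDG inequality and \eqref{rho}, Picard iteration gives the first
claim.

The integrals against $\wt N$ in the equations for $\ell$ and $y^1$ are local
$\PP$-martingales. Indeed, their integrands satisfy
$\iint|\theta|^2\wedge|\theta|\,d\pi\,dt<\infty$ a.s. For $\ell$ this follows
from $\pi\le\pi_+$. For $y^1$ it holds off $\Xi_1$ because $\pi=\pi_-$ there,
and on $\Xi_1$ by \eqref{holder} and \eqref{KP}. By \eqref{holder} and
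\eqref{KP}, the variable
\[
\sup_t(|\ell_t|+\wh\rho_t)\,
\Big(\sup_t|y_t^1|+\int_0^T(|X^1_t|+|g^\circ_t|)\,dt\Big)
\]
is $\PP$-integrable. A multiple of it dominates
$\iint|\nabla_\gamma\wh\CH||\gamma^1|\,d\pi\,dt$. It\^o's product rule now
shows that
\[
\ell_t\cdot y^1_t
+\int_0^t\big(\ell\cdot g^1-\nabla_\Psi\wh\CH\,\Psi^1\big)\,ds
\]
is a local $\PP$-martingale. It is dominated by a multiple of the same
variable, so it is a martingale. Its integrand equals
$\ell\cdot(\nabla_x\wh g\,x^1+g^\circ)-\wh\rho\,\nabla_\Psi\wh L\,\Psi^1$, and
\eqref{dual-y} follows.
\end{proof}

In particular $\eta\in L^{p'}(\PP_+;E^*)$. Write
\[
\nabla_x\wh\CH=(\nabla_x\wh\bc)^*\bP+\CJ,\qquad
\CJ=(\nabla_x\wh g)^*\ell_-+\wh\rho\,\big[\nabla_x\wh L+(\nabla_x\wh h)^*q\big].
\]
By (A2), (A3) and Lemmas~\ref{lem:q} and \ref{lem:ell}, for every
$\bP\in\FF^*$ the $E^*$-valued process $D=\nabla_x\wh\CH$ satisfies
\begin{equation}\label{D}
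|\qv{D_t,e}|\le\mathfrak d_t|e|_E+\mathfrak d_t'|\sV e|_E\quad(e\in E),
\qquad\text{with }\mathfrak d\in\LL_p^*(\RR),\ \mathfrak d'\in\LL_2^*(\RR).
\end{equation}

\begin{defn}\label{def}
Let $\eta\in L^{p'}(\PP_+;E^*)$, and let $D$ be predictable and satisfy
\eqref{D}. A triple $\bP\in\FF^*$ is a \emph{solution with data $(\eta,D)$} if
the following holds for each $e\in D(A)$. The triple
$(\qv{P,e},\qv{Q\,\cdot,e},\qv{R,e})$ agrees a.e.\ with the square-integrable
solution, under $\PP$, of the scalar BSDE with terminal value $\qv{\eta,e}$
and driver $\qv{P,Ae}+\qv{D,e}$. The triple \emph{solves} \eqref{P} if this
holds with $D=\nabla_x\wh\CH$.
\end{defn}

The scalar BSDE is well posed by \eqref{L1}.

\begin{prop}\label{prop:adj}
Equation \eqref{P} has a unique solution $\bP\in\FF^*$. If $\bk\in\FF$ and
$x\in\XX$ satisfy $x=\CK(\nabla_x\wh\bc\,x+\bk)$, then
\begin{equation}\label{dual-x}
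\EE\int_0^T\qv{\bP_t,\bk_t}\,dt
=\EE\qv{\eta,x_T}+\EE\int_0^T\qv{\CJ_t,x_t}\,dt .
\end{equation}
\end{prop}

The proof is given in Section~\ref{sec:exist}.

\subsection{Stochastic maximum principle}

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\wh u$ be an optimal control
satisfying Assumption~\ref{ass:cost}. Let $q$, $\ell$ and $\bP$ be given by
\eqref{q}, \eqref{ell} and \eqref{P}. Then for each $v\in\CU$ the following
hold $\PP\otimes dt$-a.e.
\begin{itemize}
\item[(i)] If $\CU$ is convex, then
\[
\EE\big[\nabla_u\CH(t,\wh X_t,\wh u_t)(v-\wh u_t)\,\big|\,\CF_t^Y\big]\ge0 .
\]
\item[(ii)] If $G$ and $\Theta$ do not depend on the control and $\CU$ is
arbitrary, then
\[
\EE\big[\CH(t,\wh X_t,v)-\CH(t,\wh X_t,\wh u_t)\,\big|\,\CF_t^Y\big]\ge0 .
\]
\end{itemize}
\end{thm}

\begin{proof}
Optimality and Proposition~\ref{prop:var} give $I(u)\ge0$ for every
admissible $u$. By \eqref{dual-y},
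\[
I(u)=\EE\qv{\eta,x_T^1}+\EE\int_0^T\qv{\CJ,x^1}\,dt
+\EE\int_0^T\big[\ell\cdot g^\circ+\wh\rho\,(L^\circ+q\cdot h^\circ)\big]dt .
\]
Applying \eqref{dual-x} to \eqref{x1}, we obtain
\[
0\le I(u)=\EE\int_0^T\big[\qv{\bP,\bc^\circ}+\ell\cdot g^\circ
+\wh\rho\,(L^\circ+q\cdot h^\circ)\big]dt .
\]
The integrand is $\nabla_u\wh\CH\,(u-\wh u)$ in case (i), and
$\CH(t,\wh X,u)-\wh\CH$ in case (ii). It is $\PP\otimes dt$-integrable by
\eqref{holder}. Now let $u=v$ on an arbitrary $(\CF^Y_t)$-predictable set and
$u=\wh u$ elsewhere. It follows that the process inside the conditional
expectation in (i), respectively (ii), has a nonnegative integral over every
such set. Its $(\CF_t^Y)$-predictable projection is therefore nonnegative
a.e., which is the claim.
\end{proof}

The proof compares $\wh u$ only with controls satisfying
$|u|\le|\wh u|+|v|$. It therefore also applies to controls that are optimal
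in the smaller class of \cite{QYCZ}, where all moments are required. It
applies as well when $(\CF^Y_t)$ is replaced by any subfiltration of
$(\CF_t)$, with predictable projections in the conclusion.

To compare with \cite[Theorem~3.10]{QYCZ}, we make explicit three conditions
that are used in its proof:
\begin{itemize}
\item[(a)] $G_2h$ has bounded derivatives, as is the case when $G_2$ is
bounded;
\item[(b)] the terminal cost, and the generator and running cost after
integration against $\pi$, satisfy (A3) and (A4);
\item[(c)] $\Theta$ is G\^ateaux differentiable as a map into $L^2(\pi;H)$.
\end{itemize}
Condition (a) makes the linearized drift bounded, as required in
\cite[Section~4]{QYCZ}. Conditions (b) and (c) enter the passage to the limit
in \cite[Proposition~3.4]{QYCZ}.

\begin{cor}\label{cor:hilbert}
Consider the problem of \cite{QYCZ} with deterministic initial state and the
natural filtration. Assume its hypotheses {\rm(H1)--(H3)} and
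{\rm(H6)--(H9)}, together with {\rm(a)--(c)}. Then Theorem~\ref{thm:main}
applies with $p=2$, $E=H$, $m\equiv1$ and $\sV=I$. Hypotheses {\rm(H4)},
{\rm(H5)} and Assumption~{\rm3.5} of \cite{QYCZ} are not needed.
\end{cor}

\begin{proof}
Let $\vartheta_0<1/2$ be the exponent in (H2), and take
$\beta=\beta_1\in(\vartheta_0,1/2)$. Then
\[
|\Gamma|^2_{\CL_2(H,\bar H)}
=\int_0^Tt^{2\beta-1}|S(t)\Gamma|^2_{\CL_2(H)}\,dt .
\]
By (H2), $S(t)G_1$ is G\^ateaux differentiable into $\CL_2(H)$, and its
Lipschitz constant and its value at the origin are $O(t^{-\vartheta_0})$.
Dominated convergence gives (A2) and (A4) for $G_1$. For the other
coefficients they follow directly from the hypotheses.

The control $\wh u$ and the state $\wh x$ have moments of all orders,
uniformly in $t$; see \cite{MPR10} and \cite[Section~2]{QYCZ}. For
$\kappa\ge2$, the predictable bracket satisfies
$\EE\qv{M}_T^{\kappa/2}\le C\,\EE|M_T|^\kappa$. With this in place of
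\eqref{KP}, the proof of Lemma~\ref{lem:bwd} works in $L^\kappa(\PP)$. Hence
$\wh\Upsilon\in L^\kappa(\PP)$ for every $\kappa$, and
Assumption~\ref{ass:cost} holds.
\end{proof}

\begin{rem}
The adjoint processes of \cite{QYCZ}, marked here with tildes, are normalized
under $\wh\QQ$. With $Q=(Q_1,Q_2)$, It\^o's formula gives the correspondence
\[
(P,Q_1,R)=\wh\rho\,(\wt P,\wt Q_1,\wt Q_3),\qquad
Q_2^j=\wh\rho\,(\wt Q^j_2+\wh h^j\wt P),\qquad
\ell=-\wh\rho\,\wt\ell,\qquad q=\wt q_2 .
\]
Bayes' rule then puts Theorem~\ref{thm:main}(i) in the form of
\cite[Theorem~3.10]{QYCZ}; for the trace term see Section~\ref{sec:trace}.
The drift of \eqref{P} contains $\int_\Xi(\nabla_x\wh\Theta)^*R\,d\pi$. This
term is absent from the adjoint equation as printed in \cite{QYCZ}, but the
duality relation requires it.
\end{rem}

\section{Singular backward SPDEs with rough jumps}\label{sec:sing}

The first two lemmas below use nothing from Section~\ref{sec:direct}.

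\subsection{Stochastic convolutions and auxiliary estimates}

A subscript $\lambda$ on a norm means that the process is first multiplied by
$e^{-\lambda t}$.

\begin{lem}\label{lem:conv}
For $\bk\in\FF$ and $\lambda\ge1$,
\[
\|\CK\bk\|_{\XX,\lambda}\le C\lambda^{(\vartheta-1)/2}\|\bk\|_{\FF,\lambda},
\qquad\|(\CK\bk)_T\|_-\le C\|\bk\|_\FF ,
\]
where $C$ does not depend on $\lambda$.
\end{lem}

\begin{proof}
By \eqref{comp} and \eqref{holder}, we may replace $\wt N$ by $\wt N_-$ and
include the difference in $\mathfrak a$. Put $\tau=T-s$. Splitting the
integral at its midpoint and reflecting the second half gives
\begin{equation}\label{beta}
\int_s^Te^{-\lambda(t-s)}(t-s)^{-\vartheta}\mu(dt)
\le2\Big(\frac\tau2\Big)^{-\vartheta}\int_0^{\tau/2}e^{-\lambda r}r^{-\vartheta}dr
\le C\lambda^{\vartheta-1}(T-s)^{-\vartheta}.
\end{equation}

The path space $\mathcal Z=L^p(\mu;E)\times L^2(\mu;E)$ has martingale type
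$p$. For $e\in\bar E$, define $\mathcal T_se\in\mathcal Z$ by
\[
(\mathcal T_se)(t)=\mathbf 1_{\{t>s\}}\exp(-\lambda(t-s))\,
\big(S(t-s)e,\ \sV S(t-s)e\big).
\]
By \eqref{smooth}, (A1) and \eqref{beta}, and since $p\le2$,
\[
|\mathcal T_se|_{\mathcal Z}
\le C\lambda^{(\vartheta-1)/2}(T-s)^{-\vartheta/p}|e|_{\bar E}.
\]
Let $x=\CK(\mathfrak a,0,\theta)$. The path $t\mapsto e^{-\lambda t}(x_t,\sV x_t)$
is the $\mathcal Z$-valued integral
\[
\int_0^Te^{-\lambda s}\mathcal T_s\mathfrak a_s\,ds
+\int_0^T\!\!\int_\Xi e^{-\lambda s}\mathcal T_s\theta_s\,d\wt N_- .
\]
H\"older's inequality bounds the first term, and \eqref{typep} under $\PP_-$
bounds the second. This gives the first estimate when $\Gamma=0$.

For $e\in\bar H$, \eqref{smooth} and \eqref{beta} show that the path
$\mathbf 1_{\{t>s\}}\exp(-\lambda(t-s))S(t-s)e$ has norm at most
$C\lambda^{(\vartheta-1)/2}(T-s)^{-\vartheta/2}|e|_{\bar H}$ in the Hilbert
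space $L^2(\mu;H)$. The BDG inequality in that space bounds the Wiener
convolution. The map $x\mapsto(x,\sV x)$ is bounded from $L^2(\mu;H)$ to
$\mathcal Z$, so the first estimate follows.

For simple integrands with values in $E$ and $H$, these path-valued integrals
are the usual adapted convolutions. By density, they define elements of $\XX$
for all $\bk\in\FF$.

For the terminal value, apply the same three inequalities in $E$ and $H$,
using $|S(T-s)e|_E^p\le C(T-s)^{-\vartheta}|e|^p_{\bar E}$ and
$|S(T-s)e|_H^2\le C(T-s)^{-\vartheta}|e|^2_{\bar H}$.
\end{proof}

\begin{lem}\label{lem:dual}
Let $p\in(1,2]$, $\vartheta\in[0,1)$ and $r\in\{p,2\}$, and let $\CE$ be
reflexive. Under the pairing $\EE\int_0^T\qv{\cdot,\cdot}\,dt$, the dual of
$\LL_r(\CE)$ is $\LL_r^*(\CE^*)$, up to equivalent norms. In particular,
$\FF^*$ is the dual of $\FF$.
\end{lem}

\begin{proof}
If predictability is dropped from both definitions, this is the duality of
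weighted Bochner spaces. We show that the $\PP$-predictable projection $\Pi$
is bounded on the larger space $L^p(\PP_-;L^r(\mu;\CE))$.

Let $\Pi_+$ be the $\PP_+$-predictable projection. We have
$\EE[w_T|\CF_t]\le Cw_t\le Cw_T$, so Bayes' rule gives
\[
|\Pi k|/w_T\le C\,\Pi_+(|k|/w_T)\qquad\text{a.e.}
\]
Moreover, $\|\zeta\|_-$ is a constant multiple of
$\|\zeta/w_T\|_{L^p(\PP_+)}$. It therefore suffices that $\Pi_+$ be bounded
on $L^p(\PP_+;L^r(\mu))$. The deterministic time weight commutes with
$\Pi_+$ and can be ignored. For $r=p$ the bound is Jensen's inequality. For
$r=2$ we use Stein's inequality \cite[Chapter~IV]{Ste70},
\[
\EE_+\Big(\sum_i\big|\EE_+[\zeta_i|\CF_{t_i}]\big|^2\Big)^{p/2}
\le C\,\EE_+\Big(\sum_i|\zeta_i|^2\Big)^{p/2}.
\]
Riemann sums give the bound for bounded step processes, and these are dense.

Now let $\mathfrak l$ be a bounded functional on $\LL_r(\CE)$. Then
$\mathfrak l\circ\Pi$ is represented by a process $k^*$ with finite
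$\LL_r^*$-norm. For bounded $k$,
\[
\EE\int_0^T\qv{k^*,k}\,dt=\EE\int_0^T\qv{k^*,\Pi k}\,dt
=\EE\int_0^T\qv{\Pi k^*,k}\,dt .
\]
Thus $k^*=\Pi k^*$ is predictable. A predictable representative is unique, as
one sees by testing against bounded predictable processes.
\end{proof}

\subsection{Existence and uniqueness}\label{sec:exist}

\begin{lem}\label{lem:free}
Let $(\eta,D)$ be as in Definition~\ref{def}. A triple $\bP\in\FF^*$ is a
solution with data $(\eta,D)$ if and only if, for all $\bk\in\FF$,
\begin{equation}\label{transp}
\EE\int_0^T\qv{\bP_t,\bk_t}\,dt
=\EE\qv{\eta,(\CK\bk)_T}+\EE\int_0^T\qv{D_t,(\CK\bk)_t}\,dt .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{D} and Lemma~\ref{lem:conv}, the right side is a bounded functional
on $\FF$. By Lemma~\ref{lem:dual}, exactly one $\bP\in\FF^*$ satisfies
\eqref{transp}. It suffices to show that this $\bP$ is a solution, and that
solutions are unique.

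\textbf{Step 1: Existence.} Fix $e\in D(A)$. Take bounded predictable
processes $k_1$, $k_2$ and $k_3(\varsigma)$, with values in $\RR$, $K$ and
$\RR$, where $k_3$ vanishes outside a fixed set of finite $\pi$-measure. Put
\[
\chi_t=\int_0^tk_1\,ds+\int_0^t\qv{k_2,d\WW}+\int_0^t\!\!\int_\Xi k_3\,d\wt N,
\qquad
\bk=\big(k_1e-\chi_-Ae,\ \qv{k_2,\cdot}e,\ k_3e\big).
\]
Then $\bk\in\FF$, and It\^o's formula for $s\mapsto\chi_sS(t-s)e$ gives
$\CK\bk=\chi e$. So \eqref{transp} becomes
\begin{multline*}
\EE\int_0^T\Big[k_1\qv{P,e}+\qv{Qk_2,e}+\int_\Xi k_3\qv{R,e}\,d\pi\Big]dt\\
=\EE\Big[\chi_T\qv{\eta,e}+\int_0^T\chi\,\big(\qv{P,Ae}+\qv{D,e}\big)dt\Big].
\end{multline*}
By It\^o's product rule, the solution of the scalar BSDE in
Definition~\ref{def} satisfies the same identity when it replaces
$(\qv{P,e},\qv{Q\,\cdot,e},\qv{R,e})$ on the left. Since $k_1,k_2,k_3$ are
arbitrary, the two triples agree a.e.

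\textbf{Step 2: Uniqueness.} Let $\bP$ be a solution with zero data. Fix
$s\in[0,T)$ and $\Omega_0\in\CF_s$, and put
$V(t)=\EE[\mathbf 1_{\Omega_0}\int_t^TP_r\,dr]$. The scalar equation gives
\[
\qv{V'(t),e}=-\qv{V(t),Ae}\qquad\text{for a.e.\ }t\in(s,T).
\]
Since $D(A)$ is separable in the graph norm, one null set serves for all
$e\in D(A)$. The absolutely continuous function
$t\mapsto\qv{V(t),S(t-s)e}$ therefore has zero derivative, and it vanishes at
$T$. As $D(A)$ is dense in $E$, we get $V(s)=0$.

The sets $\Omega_0\times(s,T]$ form a $\pi$-system generating the predictable
$\sigma$-field on $\Omega\times(0,T]$. Hence $P=0$. Each scalar BSDE now has
zero data, so its martingale part vanishes. Since $D(A)$ is dense in $\bar H$
and in $\bar E$, we conclude that $Q=0$ and $R=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adj}]
Apply Lemma~\ref{lem:free} with $D=(\nabla_x\wh\bc)^*\bP+\CJ$. It shows that
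$\bP\in\FF^*$ solves \eqref{P} if and only if, for all $\bk'\in\FF$,
\begin{equation}\label{fixed}
\EE\int_0^T\qv{\bP,\bk'-\nabla_x\wh\bc\,\CK\bk'}\,dt
=\EE\qv{\eta,(\CK\bk')_T}+\EE\int_0^T\qv{\CJ,\CK\bk'}\,dt .
\end{equation}
By (A2) and Lemma~\ref{lem:conv}, the operator $\nabla_x\wh\bc\,\CK$ has norm
less than one for $\|\cdot\|_{\FF,\lambda}$ when $\lambda$ is large. Thus
$I-\nabla_x\wh\bc\,\CK$ is an isomorphism of $\FF$. By Lemma~\ref{lem:dual},
\eqref{fixed} has exactly one solution. Taking
$\bk'=\nabla_x\wh\bc\,x+\bk$ gives \eqref{dual-x}.
\end{proof}

\subsection{Trace class regularity}\label{sec:trace}

In the setting of Corollary~\ref{cor:hilbert}, suppose that the
Hilbert--Schmidt bound $|S(t)|_{\CL_2(H)}\le Ct^{-\vartheta_0}$ of
\cite{FHT18,QYCZ} does hold. Then the embedding $\iota:H\to\bar H$ is
Hilbert--Schmidt. The operator $\iota^*Q_{1,t}$ on $H$ is a product of two
Hilbert--Schmidt operators, so it is of trace class, and
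\[
\EE\int_0^T(T-t)^{2\beta}\,|\iota^*Q_{1,t}|_{\rm tr}^2\,dt
\le|\iota|^2_{\CL_2}\,\|\bP\|^2_{\FF^*}.
\]
For a bounded operator $\Gamma$ on $H$, our pairing
$\sum_i\qv{Q_{1,t}e_i,\iota\Gamma e_i}$ is then the trace
$\operatorname{Tr}[(\iota^*Q_{1,t})^*\Gamma]$ used in those papers.

\section{L\'evy white noise and sharpness}\label{sec:levy}

\subsection{The heat equation in arbitrary dimension}

We return to \eqref{heat}. Let $\Xi=\CO\times(\RR\setminus\{0\})$,
$\pi=d\xi\otimes\nu(dz)$ and
\[
\Lambda(d\xi,dt)=\int_{|z|\le1}z\,\wt N(d\xi,dz,dt)
+\int_{|z|>1}z\,N(d\xi,dz,dt).
\]
We impose the usual condition on the small jumps \cite{SLB98,Cho17}:
\begin{equation}\label{small}
\int_{|z|\le1}|z|^p\,\nu(dz)<\infty
\qquad\text{for some }p\in(1,2]\text{ with }p<1+2/n .
\end{equation}
Take $E=U=L^p(\CO)$, $H=L^2(\CO)$, $G=0$ and $m(\xi,z)=|z|\vee1$, and let $S$
be the Neumann heat semigroup. We call a control problem for \eqref{heat}
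\emph{regular} if:
\begin{itemize}
\item $\CU$ is convex, $x_0\in E$, and $a,\sigma\in C^1(\RR^2)$ have bounded
derivatives;
\item $g,f,L,\phi,\psi$ satisfy (A3) and (A4), and $L$ and $\phi$ are bounded;
\item $h$ is bounded and Lipschitz, and satisfies (A4);
\item if $n\ge3$, then $h$ depends on $x$ only through finitely many averages
$\int_\CO x\chi_i\,d\xi$, where $\chi_i\in C^2(\overline\CO)$ has zero normal
derivative.
\end{itemize}
Let $P_t$ and $R_t(\xi,z)$ be continuous functions on $\overline\CO$, and put
\[
\mathfrak r_t(\xi)=\int z\,\big[R_t(\xi,z)(\xi)
+\mathbf 1_{\{|z|>1\}}P_t(\xi)\big]\,\nu(dz).
\]
Thus the jump of the adjoint is evaluated at the site of the shock. The
maximum condition for \eqref{heat} is that, for every $v\in\CU$ and almost
everywhere,
\begin{multline}\label{heatmp}
\EE\Big[\int_\CO\big(P_t\,\partial_u\wh a+\mathfrak r_t\,\partial_u\wh\sigma\big)
(v-\wh u_t)\,d\xi\\
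+\big(\ell_t\cdot\nabla_u\wh g+\wh\rho_t\nabla_u\wh L
+\wh\rho_t\,q_t\cdot\nabla_u\wh h\big)(v-\wh u_t)\,\Big|\,\CF_t^Y\Big]\ge0 .
\end{multline}

\begin{thm}\label{thm:levy}
Assume \eqref{small}.
\begin{itemize}
\item[(a)] Suppose $\int_{|z|>1}|z|\,\nu(dz)<\infty$. For every optimal
control of a regular problem, the adjoint equations have a unique solution in
the classes of Lemma~\ref{lem:ell} and Proposition~\ref{prop:adj}. The
functions $P_t$ and $R_t(\xi,z)$ are continuous on $\overline\CO$,
$\mathfrak r_t\in L^{p'}(\CO)$ a.e., and \eqref{heatmp} holds.
\item[(b)] Suppose $\int_{|z|>1}|z|\,\nu(dz)=\infty$. Then there is a regular
problem with a unique optimal control for which all adjoint processes vanish
and \eqref{heatmp} is false.
\end{itemize}
\end{thm}

\begin{proof}
\textbf{Part (a).} The hypothesis is exactly \eqref{m}. Since $p<1+2/n$, we
can choose $\beta\in(n/(2p'),1/p)$. The Neumann heat kernel $\mathsf k_t$ is
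continuous, has unit mass, and satisfies $0\le\mathsf k_t\le Ct^{-n/2}$ on
$(0,T]$. Hence $|\mathsf k_t(\cdot,\xi)|_E\le Ct^{-n/(2p')}$.

It follows that the path $\delta_\xi:t\mapsto\mathsf k_t(\cdot,\xi)$ belongs
to $\bar E$. By dominated convergence, $\xi\mapsto\delta_\xi$ is continuous
from $\overline\CO$ to $\bar E$. Each $e\in E$ equals
$\int_\CO e(\xi)\delta_\xi\,d\xi$ in $\bar E$. Therefore each
$e^*\in\bar E^*$ is represented by the continuous function
$\xi\mapsto\qv{e^*,\delta_\xi}$, whose supremum norm is at most
$C|e^*|_{\bar E^*}$.

Equation \eqref{heat} has the form \eqref{sys} with
\[
b=a+\sigma\int_{|z|>1}z\,\nu(dz),\qquad
\Theta(x,u)(\xi,z)=z\,\sigma(x(\xi),u(\xi))\,\delta_\xi .
\]
The linear map $e\mapsto z\,e(\xi)\delta_\xi$ is bounded from $E$ to
$L^p(\pi_-;\bar E)$, because
\[
\int|z|^p(|z|\vee1)^{1-p}\,\nu(dz)=\int(|z|^p\wedge|z|)\,\nu(dz)<\infty .
\]
The Nemytskii maps of $a$ and $\sigma$ are Lipschitz and G\^ateaux
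differentiable from $E\times U$ to $E$. So $b$ and $\Theta$ satisfy (A2) and
(A4).

It remains to choose $\sV$. If $n\le2$, then $n/(2p')<1/2$, and we take
$\beta=\beta_1<1/2$ and $\sV=I$. If $n\ge3$, take any $\beta_1\in(0,1/2)$ and
$\sV x=\sum_i\qv{x,\chi_i}\,v_i$, with linearly independent $v_i\in E$. For
$e\in\bar E$,
\[
\qv{S(t)e,\chi_i}=\qv{S(T)e,\chi_i}-\int_t^T\qv{S(s)e,\Delta\chi_i}\,ds .
\]
By \eqref{smooth}, this is bounded by $C|e|_{\bar E}$. In both cases (A1)
holds and $h$ satisfies (A2).

Assumption~\ref{ass:cost} holds because $L$ and $\phi$ are bounded. Since
$R_t\in L^{p'}(\pi_+;\bar E^*)$, H\"older's inequality in $z$ gives
$\mathfrak r_t\in L^{p'}(\CO)$. Now \eqref{heatmp} is
Theorem~\ref{thm:main}(i).

\textbf{Part (b).} Let $\nu_1$ be $|\CO|$ times the restriction of $\nu$ to
$\{|z|>1\}$, and let $\lambda_1\in(0,\infty)$ be its total mass. The function
$\mathfrak n(r)=\int(|z|\wedge r)\,\nu_1(dz)$, $r>0$, is positive, continuous
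and nondecreasing, and it tends to infinity. Hence there is an even function
$\Phi\in C^1(\RR)$, nondecreasing on $[0,\infty)$ and constant on
$[2,\infty)$, such that
\[
\Phi(0)=\Phi'(0)=0,\qquad
\Phi'(r)=\frac1{\mathfrak n(1/(4r))}\quad\text{for }0<r\le1 .
\]
Let $0<s\le1$ and $|z|>1$, and put $r=(s|z|\wedge1)/2\in[s/2,1/2]$. Since
$\Phi'$ is nondecreasing on $[0,1]$,
\[
\Phi(sz/2)\ge\Phi(r)\ge\frac r2\,\Phi'(s/4)
=\frac s4\cdot\frac{|z|\wedge s^{-1}}{\mathfrak n(1/s)} .
\]
Integrating in $z$, we obtain
\begin{equation}\label{lower}
\int\Phi(sz/2)\,\nu_1(dz)\ge\frac{|s|}4,\qquad|s|\le1 .
\end{equation}

Let $\CU$ be the set of constant functions with values in $[-1,1]$. Take
$x_0=0$, $a=0$, $\sigma(x,u)=u$ and $h=g=f=\psi=0$, and put
\[
\phi(x)=\Phi\Big(\int_\CO x\,d\xi\Big),\qquad
L(u)=-c_0\sin\Big(\frac1{|\CO|}\int_\CO u\,d\xi\Big),\qquad
c_0=\frac{e^{-\lambda_1T}}{8(1+\lambda_1T)} .
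\]
This problem is regular. Its state is the convolution of the small jumps,
given by Lemma~\ref{lem:conv} with $m\equiv1$, plus a finite sum over the
large jumps, whose times and sizes we call $(\tau_i,z_i)$. The kernel has
unit mass, so
\[
\int_\CO x_T\,d\xi=M+\sum_iu_{\tau_i}z_i ,
\]
where $M$ is the integral of $u_tz$ against the compensated small jumps. The
pair $(M,u)$ is independent of the large jumps. Keeping only the events with
zero or one large jump, we get
\begin{align*}
\EE\phi(x_T)
&\ge e^{-\lambda_1T}\,\EE\Big[\Phi(M)
 +\int_0^T\!\!\int\Phi(M+u_tz)\,\nu_1(dz)\,dt\Big]\\
&\ge8c_0\,\EE\int_0^T\!\!\int\big[\Phi(M)+\Phi(M+u_tz)\big]\,\nu_1(dz)\,dt .
\end{align*}
One of $|M|$ and $|M+u_tz|$ is at least $|u_tz|/2$, so the last bracket is at
least $\Phi(u_tz/2)$. By \eqref{lower},
$\EE\phi(x_T)\ge2c_0\,\EE\int_0^T|u_t|\,dt$. Therefore
\[
J(u)\ge c_0\,\EE\int_0^T|u_t|\,dt,\qquad J(0)=0,
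\]
and $\wh u=0$ is the unique optimal control.

Along it, $\wh x=0$, $\wh\rho=1$, $q=0$ and $\ell=0$. Also $\eta=0$, because
$\Phi'(0)=0$, and the Hamiltonian does not depend on $x$. Step~2 of
Lemma~\ref{lem:free} uses only the integrability of $P$, so the only solution
of \eqref{P} is $\bP=0$. For $v\equiv1$, the left side of \eqref{heatmp}
equals $-c_0<0$.
\end{proof}

\begin{cor}
Let $\dot\Lambda$ be $\alpha$-stable, with $0<\alpha<\min(2,1+2/n)$. The
maximum condition \eqref{heatmp} holds for all optimal controls of all
regular problems if and only if $\alpha>1$.
\end{cor}

\begin{proof}
Condition \eqref{small} holds whenever $\max(\alpha,1)<p<\min(2,1+2/n)$. The
large jumps are integrable exactly when $\alpha>1$.
\end{proof}

The bound $\alpha<1+2/n$ is imposed by the equation itself. For larger
$\alpha$, the heat kernel is not $\alpha$-integrable in space and time, so
even the additive equation has no random-field solution; see \cite{Bal14}.

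\begin{rem}
In low dimensions, Theorem~\ref{thm:main} also allows a local Gaussian term
$\sigma_0(x,u)\dot W$ in \eqref{heat}, where $\sigma_0\in C^1$ has bounded
derivatives. For $n=1$, take $p=2$, so that \eqref{small} holds for every
L\'evy measure. Then $\dot W$ may be space-time white noise, because
multiplication by $e\in H$ has squared norm
$\int_\CO e(\xi)^2|\delta_\xi|_{\bar H}^2\,d\xi$ in $\CL_2(H,\bar H)$. For
$n=2$ we have $|S(t)e|_H\le Ct^{1/2-1/p}|e|_E$, so $E\subset\bar H$ when
$\beta=\beta_1$ is close to $1/2$. One may then take
$W=\sum_i\varphi_iW^i$, with independent scalar Brownian motions $W^i$ and
$\sum_i|\varphi_i|^2_\infty<\infty$.
\end{rem}

\subsection{The moment condition on the cost}\label{sec:cost}

We finally show that Assumption~\ref{ass:cost} cannot be deleted from
Theorem~\ref{thm:main}. Take $E=H=\RR^3$, $A=0$, $\sV=I$, $p=2$, $d=1$ and
$\CU=[0,1]$. Let $\Xi=(1,\infty)$, $\pi(dz)=z^{-3}dz$ and $m(z)=z$, and put
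$\Lambda_t=\int_0^t\!\int z\,dN$. Starting from $x_0=0$, let
\[
dx^{(1)}=u\,d\Lambda,\qquad dx^{(2)}=d\Lambda,\qquad dx^{(3)}=x^{(2)}\,dY .
\]
With $\Phi(s)=s^2/(1+s^2)$ and $c_0=e^{-T/2}/4$, set
\[
h=\Phi(x^{(1)}),\qquad\phi=x^{(3)},\qquad L=-c_0(T-t)u,\qquad g=f=\psi=0 .
\]
Assumption~\ref{ass} holds. Under $\QQ^u$, the measure $N$ is still Poisson
with intensity $\pi\otimes dt$, and $\int\Lambda\,dB^u$ is a martingale
because $\Lambda_T$ is integrable. Writing $\EE^u$ for expectation under
$\QQ^u$, we get
\[
J(u)=\EE^u\int_0^T\big[\Lambda_t\Phi(x_t^{(1)})-c_0(T-t)u_t\big]dt .
\]
Keep only the last jump before $t$ in both $\Lambda_t$ and $x^{(1)}_t$. Since
$\pi(\Xi)=1/2$ and $\Phi\ge1/2$ on $[1,\infty)$,
\[
\EE^u[\Lambda_t\Phi(x^{(1)}_t)]
\ge e^{-T/2}\,\EE^u\int_0^t\!\!\int z\,\Phi(u_sz)\,\pi(dz)\,ds
\ge2c_0\,\EE^u\int_0^tu_s\,ds .
\]
Hence $J(u)\ge c_0\,\EE^u\int_0^T(T-t)u_t\,dt\ge0=J(0)$, and $\wh u=0$ is
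optimal.

Along this control $\wh\rho=1$, $\ell=0$ and $\nabla\wh h=0$, so $q$ does not
enter the adjoint equations or the maximum condition. The solution of
\eqref{P} is $P=(0,0,1)$, $Q=0$, $R=0$. Thus $\nabla_u\wh\CH=-c_0(T-t)<0$ for
$t<T$, and the inequality of Theorem~\ref{thm:main}(i) fails at $v=1$.

\end{document}
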